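# WHEN IS ONE VECTOR PER CLIENT NECESSARY? NEAR-TIGHT MEMORY–ACCURACY TRADE-OFFS UNDER NON-STATIONARY CLIENT PARTICIPATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Federated methods for heterogeneous data and changing availability commonly store one model-sized vector per client. We study when this cost is unavoidable. Our lower bounds cover every algorithm that draws fresh stochastic gradients and keeps $Md$ bits between rounds, where $d$ is the model dimension. Communication, computation, and the entire participation history are free. Suppose that $N$ clients participate independently with probabilities at least $\delta$, and that their average availabilities have harmonic mean at least $H\in[\delta,1/2]$ in each of $L$ equal windows. For smooth strongly convex objectives with Lipschitz Hessian and bounded fourth noise moments, the minimax squared gradient norm after $R$ rounds with $K$ gradients per visit is

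$$\widetilde\Theta\left(\frac{\sigma^2}{NKHR}\,\min\left\{\frac NM,\frac H\delta\right\}^{1/L}\right).$$

This holds after a polynomial burn-in, for $M$ between a polylogarithmic threshold and $N$. Thus, for one window and large $H/\delta$, the optimal rate requires $\Omega(Nd)$ bits. For smooth non-convex objectives, we give dropout schedules on which the optimal error is $N/M$ times the linear-speedup rate, up to logarithms and capped by the trivial bound. That result assumes large noise and heterogeneity and covers a polynomial range of horizons. Conversely, when the harmonic-mean condition holds for the realized visits in many windows, two server vectors attain the optimal leading non-convex term with no client vectors.

## 1 INTRODUCTION

A federated server has little control over which clients are available. Frequent participants can dominate the updates of FedAvg (McMahan et al., 2017), although the objective gives every client the same weight. The usual remedy is to remember a vector for each client, such as a control variate or a recent update (Karimireddy et al., 2020; Gu et al., 2021). The system then stores order $Nd$ numbers, which is a serious obstacle for large populations and large models (Kairouz et al., 2021).

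Recent work has reduced this footprint. FedSUM-CR uses two vectors per client and two at the server (You and Pu, 2025). TRUSS uses one per client and one at the server, and obtains linear speedup under unknown, non-stationary participation without a heterogeneity bound (Anonymous, 2027). Its guarantee is expressed through the extreme participation probabilities, so one rare client can determine the bound for everyone. Two questions remain. Can the last client vector be removed? If so, what accuracy is lost when most clients are far more available than the rarest one?

We show that the answer depends on the time scale of the non-stationarity. A client that supplies $n$ gradients should give each of them weight $1/n$, but $n$ is unknown when the first gradients arrive. Once gradients from different clients have been added together, their weights cannot be revised separately. A vector per client postpones this decision, and we prove that no encoding does so with substantially less space. If availability recurs over logarithmically many windows, however, later visits can complete the missing weight and one shared accumulator suffices. Table 1 summarizes the results.

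Table 1: Persistent memory of the whole system and leading term of $\mathbb E\|\nabla f\|^2$. Here $\varepsilon_R=\sqrt{\beta F\sigma^2/(NKR)}$ is the linear-speedup rate for smoothness $\beta$, initial gap $F$, and noise variance $\sigma^2$.

| Result | Objective | Participation | Memory | Leading term |
|---|---|---|---|---|
| TRUSS | Non-convex | Fixed floor $\delta$ | $N+1$ vectors | $O((NKR)^{-1/2})$ |
| FedSUM-CR | Non-convex | Average delay $\tau_{\rm avg}$ | $2N+2$ vectors | $O(\varepsilon_R\sqrt{1+\tau_{\rm avg}})$ |
| Malenia SGD | Non-convex | Harmonic mean $H$ per window | Order $N$ vectors | $O(\varepsilon_R/\sqrt H)$ |
| **Theorem 4** | Non-convex | Harmonic mean $H$ per window | **2 vectors** | $O(\varepsilon_R/\sqrt H)$ |
| **Corollary 2** | Non-convex | Dropout | $Md$ bits | $\widetilde\Theta(\min\{\beta F,\frac NM\varepsilon_R\})$ |
| **Corollary 1** | Strongly convex | $\delta$, $H$, and $L$ windows | $Md$ bits | $\widetilde\Theta(\frac{\sigma^2}{NKHR}\min\{\frac NM,\frac H\delta\}^{1/L})$ |

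The Malenia SGD rate (Tyurin and Richtárik, 2023) is translated to our setting. Section 6 gives the assumptions and parameter ranges for the last three rows.

**Contributions.**

- **A lower bound proportional to clients times dimension.** We bound the accuracy of every algorithm with $Md$ bits of state and fresh samples. For long enough horizons, the bound holds in every dimension and for arbitrarily small positive heterogeneity, even if current participation probabilities are revealed (Theorem 1).
- **A matching trade-off with the number of windows.** For strongly convex objectives satisfying Assumption 4, we attain this bound up to logarithms after a polynomial burn-in, for every $L$ (Theorem 2 and Corollary 1).
- **The memory cost of non-convex linear speedup.** Under dropout, with large noise and heterogeneity and over a polynomial range of horizons, $N+1$ vectors attain $O(\varepsilon_R)$ and $\Omega(Nd)$ bits are necessary (Theorem 3 and Corollary 2).
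- **Two vectors under recurring availability.** If the realized visits satisfy a harmonic-mean condition in each window, we remove all client vectors at the cost of a logarithm in the lower-order term. Participation may be correlated (Theorem 4).

## 2 RELATED WORK

**Client state and availability.** SCAFFOLD, MIFA, FedSUM, and TRUSS retain vectors for individual clients. FedAU estimates scalar weights under stationary participation (Wang and Ji, 2024). FedAWE and FedSWE enlarge a returning client's update to compensate for missed rounds, under a heterogeneity bound (Xiang et al., 2024; 2026). Our weights share this idea of compensation, but sum exactly to one for each client. Conditions over windows appear in Amplified SCAFFOLD, which requires balanced participation (Crawshaw and Liu, 2024), and in FedSWE, which lower-bounds every client's average availability.

**Harmonic-mean rates.** Malenia SGD averages each worker's gradients separately, so its variance depends on the harmonic mean of the sample counts (Tyurin and Richtárik, 2023). This is optimal under general computation dynamics (Tyurin, 2025), and Ringleader ASGD obtains it asynchronously with a gradient table (Maranjyan and Richtárik, 2025). We take our benchmark from these works. Mahran et al. (2026) use rescaled steps for workers with fixed computation times.

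**Analysis of limited memory.** Memory lower bounds are known for sparse regression, learning with subpopulations, and streaming mean estimation (Steinhardt and Duchi, 2015; Brown et al., 2022; Wu et al., 2026). Nguyen et al. (2018) bound the variance of stratified samples maintained over a stream. For frugal resolvent splitting, a restricted class of linear iterations, $N-1$ stored vectors are necessary (Malitsky and Tam, 2023). We know of no published bound that forces the state of an unrestricted federated algorithm to grow as $Nd$.

Our proof uses two established tools: the van Trees inequality (Gill and Levit, 1995) and the bound on Fisher information in a finite message (Barnes et al., 2020; Barnes and Özgür, 2021). We apply them along a direction that participation reveals only after the samples have been compressed. The exponent $1/L$ resembles the pass–space trade-off of Munro and Paterson (1980), although no sample is read twice here.

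## 3 PROBLEM SETUP

We minimize $f=N^{-1}\sum_{i=1}^N f_i$ over $\mathbb R^d$, starting from the origin. The error of an output $\hat x$ is $\mathbb E\|\nabla f(\hat x)\|^2$. The letters $c,C$ denote positive numerical constants.

**Assumption 1** (Non-stationary independent participation). Client $i$ is active in round $r$ with probability $p_i^r\in[\delta,1]$, where $\delta>0$, independently over $i$ and $r$. The *schedule* $(p_i^r)$ is fixed before training and is not given to the algorithm in advance.

**Assumption 2** (Stochastic gradients). An active client can make $K$ oracle calls in a round. Each returns an unbiased estimate of $\nabla f_i$ at the query point, with variance at most $\sigma^2$. The underlying samples are independent of one another and of participation.

**Assumption 3** (Smoothness and initialization). Every $f_i$ is $\beta$-smooth, $f(0)-\inf f\le F$, and $\|\nabla f_i(0)-\nabla f(0)\|\le\zeta$.

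We write $G^2=2\beta F$, so that $\|\nabla f(0)\|\le G$. The parameter $\zeta$ concerns only the starting point. It enters our upper bounds only through the number of bits per coordinate. The next assumption is used only where stated.

**Assumption 4** (Strongly convex case). The function $f$ is $\mu$-strongly convex, with $0<\mu\le\beta$, and has a $\rho$-Lipschitz Hessian. The norm of the oracle error has fourth moment at most $3\sigma^4$.

**Definition 1** (Memory). An algorithm has *memory $M$* if the joint state of the server and all clients between rounds takes at most $2^{Md}$ values. Within a round it may compute, communicate, and choose queries without restriction. A random seed and the full participation history are available at no charge. The output is produced during round $R$.

The lower bounds also allow the algorithm to see all current and past probabilities. Our algorithms do not use them. They store vectors with $w$ bits per coordinate, where $w$ is logarithmic in the problem parameters and their reciprocals (Appendix A.7). Thus $m$ vectors correspond to memory $mw$. The notation $\widetilde\Theta$ hides powers of such logarithms.

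**Participation classes.** Divide $R=LP$ rounds into $L$ windows of $P$ rounds, and let $\bar p_{ij}$ be the average of $p_i^r$ over window $j$. For $H\ge\delta$, the class $\mathcal P(\delta,H,L)$ contains the schedules satisfying Assumption 1 and

$$\frac1N\sum_i\frac1{\bar p_{ij}}\le\frac1H,\qquad j=1,\dots,L.\tag{3.1}$$

For $L=1$, this only names a lower bound on the harmonic-mean availability. Larger $L$ requires that availability to recur. The dropout class $\mathcal D(\delta,k,t)$ contains the schedules in which all probabilities equal one, except that $k$ unknown clients have probability $\delta$ after round $t$. Algorithms may use the parameters of the class and of the assumptions.

## 4 BALANCED ACCUMULATION ALGORITHM

The server holds a point $x$ fixed for several windows. Each active client receives $x$ and returns the average $\bar g_i^r$ of $K$ stochastic gradients, so one vector travels in each direction. The server forms

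$$\hat g=\frac1N\sum_{i,r}\alpha_i^r\bar g_i^r,\qquad\sum_r\alpha_i^r=1\ \text{ for every }i.\tag{4.1}$$

The weights are nonnegative, vanish for inactive clients, and depend only on participation. Conditional on participation, $\hat g$ is therefore unbiased for any heterogeneity, and

$$\mathbb E\|\hat g-\nabla f(x)\|^2\le\frac{\sigma^2}{NK}\,\mathcal E,\qquad\mathcal E=\frac1N\sum_{i,r}(\alpha_i^r)^2.\tag{4.2}$$

Let $n_{ij}$ count the visits of client $i$ in window $j$. We call the counts *$(h,\chi)$-regular*, for $\chi\ge1$, if

$$\frac1N\sum_i\frac1{n_{ij}}\le\frac1h\quad\text{and}\quad\min_i n_{ij}\ge\frac h\chi\qquad\text{for every }j.\tag{4.3}$$

The first condition implies the second with $\chi=N$. Put $\Lambda=1+\lceil\log_2\chi\rceil$.

**Algorithm 1** Balanced accumulation with one accumulator

1. **Input:** a point $x$, parameters $h,\chi$, and a number of windows $L'\ge2\Lambda$.
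2. **Initialize:** $\hat g\leftarrow0$ and $J\leftarrow L'-\Lambda+1$.
3. **For** each window $j=1,\dots,L'$:
   - If $j\le J$, open a scalar balance $a_{ij}\leftarrow1/J$ for every client.
   - **For** each round $r$ of the window and each active client $i$:
     - Send $x$ and receive $\bar g_i^r$.
     - From each open balance $a_{ij'}$, withdraw $\min\{a_{ij'},\,2^{j-j'}/(Jh)\}$. Close it if it reaches zero.
     - Let $\alpha_i^r$ be the total withdrawn, and set $\hat g\leftarrow\hat g+\alpha_i^r\bar g_i^r/N$.
4. **Return** $\hat g$.

**Completing the weights.** A balance is weight that a client has yet to assign to its gradients. The weight assigned per visit doubles whenever the balance survives a window. Under (4.3), every balance closes within $\Lambda$ windows, and large weights are rare enough that $\mathcal E=O(1/(L'h))$.

**Using more memory.** With few windows, the weight per visit must grow by a factor larger than two. Extra vectors limit this growth. Before the last window, we divide the unfinished clients into $m$ groups. Each group accumulates its gradients at $\Lambda$ different rates, and the server selects one after seeing the counts. Lemma A.4 analyzes both procedures.

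## 5 INFORMATION LOST WITH LIMITED MEMORY

The preceding procedures are linear, whereas Definition 1 permits any encoding. We now explain why nonlinear encodings cannot do substantially better.

### 5.1 OPTIMIZATION BECOMES A SUBSET-SUM ESTIMATE

Take $f_i(x)=\frac\beta2\|x\|^2-\langle b_i,x\rangle$ with Gaussian gradient noise. Finding a stationary point amounts to estimating the average of the $b_i$. Frequent clients can be measured again, so the difficulty lies in $\sum_{i\in Q}b_i$, where $Q$ consists of the $k$ clients that turn out to be rare. Their early samples must be compressed before $Q$ is known.

### 5.2 NESTED CANDIDATE SETS

We reveal $Q$ gradually, through random sets $Q_1\supseteq\dots\supseteq Q_S=Q$ of sizes $N_1\ge\dots\ge N_S=k$. During stage $s$, the clients of $Q_s$ have the same participation probabilities. Let $\nu_s$ be the expected largest number of visits among them in that stage. Up to a common scale, Lemma A.2 bounds the information retained about the rare clients' sum by

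$$\sum_s\frac{\nu_s}{N_s}\left(1+\frac{2M}k\right).\tag{5.1}$$

An algorithm that knew $Q$ could obtain roughly $\nu_s/k$ from stage $s$. When $M\le k$, it instead obtains little more than it would by adding all $N_s$ candidates together. The dimension cancels, which is why memory is measured in units of $d$ bits.

### 5.3 DEPARTURES AND LATE ARRIVALS

Put $A=\min\{N/M,H/\delta\}^{1/L}$. In each of the first $L-1$ windows, all candidates are briefly active, after which about a $1/A$ fraction become rare. These brief visits satisfy (3.1), but occur before the relevant clients can be identified. In the last window, candidates return to full activity at geometrically spaced times. This hides $Q$ until late, so its occasional visits are also mixed with those of other candidates. By (5.1), a factor of about $A$ is lost in every window.

## 6 MEMORY AND CONVERGENCE GUARANTEES

**Theorem 1** (Memory lower bound). *Let $\delta\le H\le1/2$ and $1\le M\le N$. Define $\Gamma=\min\{N/M,H/\delta\}$ and $A=\Gamma^{1/L}$, and suppose*

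$$HR\ge\Gamma^2\left(1+\ln N+\frac{\sigma^2}{K\zeta^2}+\frac{\sigma^2}{NKG^2}\right).\tag{6.1}$$

*In every dimension $d$, every algorithm with memory $M$ has a schedule in $\mathcal P(\delta,H,L)$ and a problem satisfying Assumptions 2–4 on which*

$$\mathbb E\|\nabla f(\hat x)\|^2\ge\frac{cA}{1+H\ln^2A}\cdot\frac{\sigma^2}{NKHR}.\tag{6.2}$$

**Theorem 2** (Strongly convex upper bound). *Suppose Assumptions 2–4 hold and the schedule belongs to $\mathcal P(\delta,H,L)$. Let $\Lambda=1+\lceil\log_2\min\{N,H/\delta\}\rceil$. There is a threshold $R_0$, polynomial in $N,K,L,1/\delta,\beta,1/\mu,\rho,F,\sigma,1/\sigma$, with the following property. For $R\ge R_0$ and each integer $1\le m\le N$, an algorithm storing $m\Lambda+4$ vectors achieves*

$$\mathbb E\|\nabla f(\hat x)\|^2\le C\min\{L,\Lambda\}^2\min\left\{\frac Nm,\frac H\delta\right\}^{1/L}\frac{\sigma^2}{NKHR}.\tag{6.3}$$

*Moreover, error $C\sigma^2/(NKHR)$ is achievable with $N+4$ vectors for every $L$, and with four vectors when $L\ge2\Lambda$.*

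**Corollary 1** (Minimax trade-off). *Under the conditions of Theorems 1 and 2, let $(\Lambda+4)w\le M\le N$. The minimax error of algorithms with memory $M$, over these problems and schedules, is*

$$\widetilde\Theta\left(\frac{\sigma^2}{NKHR}\min\left\{\frac NM,\frac H\delta\right\}^{1/L}\right).\tag{6.4}$$

**Remark (One window).** For $L=1$, the expression in (6.4) is $\sigma^2/(KR\max\{\delta N,HM\})$. With a constant number of vectors, the worst case can therefore be as bad, up to logarithms, as if every client had the minimum availability. For large $H/\delta$, (6.2) also shows that coming within a fixed factor of the unrestricted rate requires $\Omega(Nd)$ bits, with no logarithmic loss.

**Remark (Stationary participation).** A stationary schedule satisfies (3.1) with the same $H$ for every $L$. Four vectors then suffice after the burn-in. Unknown, unequal probabilities alone do not create the need for client vectors.

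We next drop Assumption 4. Recall that $\varepsilon_R=\sqrt{\beta F\sigma^2/(NKR)}$.

**Theorem 3** (Non-convex objectives under dropout). *Consider Assumptions 2–3 and schedules in $\mathcal D(\delta,k,t)$, where $1\le k<N$, $1\le t\le R/4$, and $\delta\le t/(NR)$.*

*(i) If $\zeta^2\ge N\sigma^2/(Kt)$, every algorithm with memory $M\ge1$ has worst-case error at least*

$$c\min\left\{\beta F,\ \frac{\sigma^2}{NKt}\min\left\{1,\frac kM\right\}\right\}.$$

*(ii) For each integer $1\le m\le N$, an algorithm storing $m+1$ vectors has error at most*

$$C\left(\varepsilon_R+\frac{\beta F}R+\frac kN\beta F+\frac{\sigma^2}{NKt}\min\left\{1,\frac km\right\}\right).$$

**Corollary 2** (Memory cost of linear speedup). *Suppose $t_0:=\sigma^2/(NK\beta F)\ge1$ and $8t_0\le R\le N^2t_0$. Set $t=\lceil t_0\rceil$ and $k=\lceil N\sqrt{t_0/R}\rceil$, and take $\delta,\zeta$ as in Theorem 3(i). Then $N+1$ vectors achieve error $O(\varepsilon_R)$. Every algorithm with memory $M\ge1$ has worst-case error at least*

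$$c\min\left\{\beta F,\ \frac NM\varepsilon_R\right\},$$

*and this is tight up to a factor $O(w)$ for $2w\le M\le N$.*

In particular, for $M\le k$, no algorithm improves by more than a constant factor on the guarantee $2\beta F$ obtained by returning the starting point.

**Theorem 4** (Two vectors under recurring availability). *Suppose Assumptions 2–3 hold. Let participation be any process, independent of the samples, such that with probability at least $1-1/R$ every window satisfies $N^{-1}\sum_i1/n_{ij}\le3/(HP)$. An algorithm with two server vectors and no client vectors achieves*

$$\mathbb E\|\nabla f(\hat x)\|^2\le C\left(\sqrt{\frac{\beta F\sigma^2}{NKHR}}+\frac{\beta FP\ln(2N)}R\right).\tag{6.5}$$

*The participation condition holds throughout $\mathcal P(\delta,H,L)$ when $\delta P\ge8\ln(NR^2)$.*

**Remark (Guarantees based on the floor).** The leading term of (6.5) has the order of the lower bound for $NKHR$ gradient samples on one machine (Arjevani et al., 2023). Under Assumption 1 alone, we may take $H=\delta$ and $P=\lceil8\ln(NR^2)/\delta\rceil$. This gives the order of TRUSS's guarantee, up to logarithms in the lower-order term. For that special case, simply waiting for every client already works. The balances are needed to replace $\delta$ by $H$.

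All proofs are in Appendix A.

## 7 CONCLUSION

Client vectors allow an algorithm to reweight past samples after it learns who was rare. When availability changes on the scale of the whole run, the optimal accuracy can require $\Omega(Nd)$ bits. In the strongly convex setting, the cost of limited memory decays with exponent $1/L$ and becomes constant after logarithmically many windows.

The lower bounds rely on fresh samples and do not cover clients that can replay a stored dataset at no memory cost. The non-convex separation uses essentially permanent dropouts and a bounded range of horizons. Removing the logarithmic gaps, adapting to unknown $H$ and $P$, and determining the non-convex trade-off for all schedules remain open.

## REPRODUCIBILITY STATEMENT

The paper is theoretical and reports no experiments. Section 3 states the model, and Appendix A contains the constructions and proofs.

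## A MEMORY AND CONVERGENCE ANALYSIS

We first prove an information bound for nested schedules and deduce both lower bounds. We then analyze the gradient estimators and build the optimization algorithms from them. The last subsection treats finite precision.

### A.1 SETUP OF THE HARD INSTANCES

**Objectives.** Let $f_i(x)=\frac\beta2\|x\|^2-\langle b_i,x\rangle$. An oracle call returns $\beta x-Y$, where $Y\sim\mathcal N(b_i,(\sigma^2/d)I)$. We give the algorithm all $K$ samples $Y$ of each active client. The noise has second moment $\sigma^2$ and fourth moment $(1+2/d)\sigma^4\le3\sigma^4$.

**Prior.** The density $\tau^{-1}\cos^2(\pi u/(2\tau))$ on $[-\tau,\tau]$ vanishes at both endpoints and has Fisher information $\pi^2/\tau^2$. Draw all coordinates of $\theta=(\bar b,\gamma_1,\dots,\gamma_N)$ independently from such densities. Use $\tau=G/\sqrt d$ for $\bar b$ and $\tau=\zeta/(2\sqrt d)$ for each $\gamma_i$. Set

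$$b_i=\bar b+\gamma_i-\frac1N\sum_j\gamma_j.$$

Then $\nabla f(x)=\beta x-\bar b$, the initial gap is $\|\bar b\|^2/(2\beta)\le F$, and $\|b_i-\bar b\|\le\zeta$. Every instance satisfies Assumptions 2–4.

**Nested schedules.** Fix sizes $N=N_1\ge\dots\ge N_S=k\ge1$. Let $Q_1$ contain all clients, and let $Q_{s+1}$ be a uniformly random subset of $Q_s$ of size $N_{s+1}$. These choices are independent of $\theta$ and the seed. Write $Q=Q_S$.

Split the rounds into $S$ fixed consecutive stages, of which only the last must be nonempty. In each round of stage $s$, the clients in $Q_s$, called *candidates*, share a prescribed probability. All other clients have probability one. Let $n_i^{(s)}$ count the visits of client $i$ in stage $s$, and put $\nu_s=\mathbb E\max_{i\in Q_s}n_i^{(s)}$.

### A.2 INFORMATION RETAINED ABOUT THE RARE CLIENTS

The first lemma is the Gaussian case of the bound of Barnes et al. (2020). We include its short proof.

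**Lemma A.1** (Finite messages). *Let $Z$ be a centered Gaussian vector with covariance at most $vI$. If a jointly distributed variable $W$ takes at most $2^B$ values, then $\mathbb E\|\mathbb E[Z\mid W]\|^2\le2vB$.*

*Proof.* Assume $v>0$. Fix a value of $W$ with probability $q>0$, and let $u$ be the conditional mean of $Z$ at that value. Jensen's inequality gives, for every vector $y$,

$$e^{\langle y,u\rangle}\le q^{-1}\mathbb Ee^{\langle y,Z\rangle}\le q^{-1}e^{v\|y\|^2/2}.$$

Taking $y=u/v$ yields $\|u\|^2\le2v\ln(1/q)$. Average over $W$, whose entropy is at most $B\ln2$. □

**Lemma A.2** (Information bound). *For any nested schedule and any algorithm with memory $M$, the error averaged over the prior and the schedule satisfies*

$$\frac1{\mathbb E\|\nabla f(\hat x)\|^2}\le\frac{KN^2}{\sigma^2}\left(1+\frac{2M}k\right)\sum_{s=1}^S\frac{\nu_s}{N_s}+\frac{\pi^2}{G^2}+\frac{4\pi^2N^2}{k\zeta^2}.\tag{A.1}$$

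*Proof.* Put $e=\beta\hat x-\bar b$. We may assume $\mathbb E\|e\|^2<\infty$.

*Differentiate along the rare clients.* Condition on the seed, the candidate sets, and participation. The output is then a function of the samples alone. For a coordinate $\ell$, define

$$D_\ell=\frac kN\frac{\partial}{\partial\bar b_\ell}+\sum_{i\in Q}\frac{\partial}{\partial\gamma_{i\ell}}.$$

We have $D_\ell b_{i\ell}=\mathbf 1_{\{i\in Q\}}$ and $D_\ell e_\ell=-k/N$. Let $X_0$ be the vector whose $\ell$th coordinate is $D_\ell$ applied to the log prior density. Let

$$Z_{s,i}=\frac d{\sigma^2}\sum_{Y\text{ drawn by }i\text{ in stage }s}(Y-b_i).$$

Applying $(D_\ell)_\ell$ to the log joint density of $\theta$ and the samples gives $X_0+\sum_s\sum_{i\in Q}Z_{s,i}$. The prior vanishes on its boundary, so integration by parts yields

$$\mathbb E\Big\langle e,\ X_0+\sum_s\sum_{i\in Q}Z_{s,i}\Big\rangle=\frac{kd}N.\tag{A.2}$$

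All terms are integrable by Cauchy–Schwarz. Independence of the prior coordinates also gives

$$\mathbb E\|X_0\|^2=\left(\frac{kd}N\right)^2\left(\frac{\pi^2}{G^2}+\frac{4\pi^2N^2}{k\zeta^2}\right).\tag{A.3}$$

*Replace samples by retained information.* For $s<S$, let $W_s$ be the state at the end of stage $s$. Let $W_S$ consist of all samples of the last stage. Let $\mathcal G_s$ be generated by $\theta$, the seed, $Q_1,\dots,Q_s$, participation through stage $s$, and $W_1,\dots,W_{s-1}$. Given $\mathcal G_s$, the vectors $Z_{s,i}$ are independent centered Gaussians with covariances $(Kd\,n_i^{(s)}/\sigma^2)I$. Define

$$U_{s,i}=\mathbb E[Z_{s,i}\mid\mathcal G_s,W_s],\qquad X_s=\sum_{i\in Q}U_{s,i}.$$

All later candidate sets, participation, and states are generated from $(\mathcal G_s,W_s)$ and fresh randomness. Given $(\mathcal G_s,W_s)$, they are therefore independent of the samples of stage $s$. Hence $\mathbb E[Z_{s,i}\mid\mathcal G_S,W_S]=U_{s,i}$. Since $e$ and $Q$ are determined by $(\mathcal G_S,W_S)$, (A.2) becomes $\mathbb E\langle e,\sum_{s=0}^SX_s\rangle=kd/N$.

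*Remove the cross terms.* Given $\mathcal G_s$, the variables $Q$ and $W_s$ are independent. Thus $\mathbb E[X_s\mid\mathcal G_s,Q]=0$ for $s\ge1$. The earlier vectors $X_0,\dots,X_{s-1}$ are determined by $(\mathcal G_s,Q)$, so the $X_s$ are orthogonal. Cauchy–Schwarz gives

$$\left(\frac{kd}N\right)^2\le\mathbb E\|e\|^2\sum_{s=0}^S\mathbb E\|X_s\|^2.\tag{A.4}$$

*Average over the unrevealed set.* Fix $1\le s<S$. Given $(\mathcal G_s,W_s)$, the set $Q$ is a uniform $k$-subset of $Q_s$. A candidate belongs to it with probability $q_1=k/N_s$, and two distinct candidates do so with probability $q_2\le q_1^2$. Expanding the square gives

$$\mathbb E\|X_s\|^2=(q_1-q_2)\,\mathbb E\sum_{i\in Q_s}\|U_{s,i}\|^2+q_2\,\mathbb E\Big\|\sum_{i\in Q_s}U_{s,i}\Big\|^2.$$

Apply Lemma A.1, conditionally on $\mathcal G_s$, to the stacked vector $(Z_{s,i})_{i\in Q_s}$ with $B=Md$. It bounds the first expectation by $2M\nu_sKd^2/\sigma^2$. By conditional Jensen, the second is at most $\mathbb E\|\sum_{i\in Q_s}Z_{s,i}\|^2\le N_s\nu_sKd^2/\sigma^2$. Therefore

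$$\mathbb E\|X_s\|^2\le\frac{Kk^2d^2}{\sigma^2}\left(1+\frac{2M}k\right)\frac{\nu_s}{N_s}.\tag{A.5}$$

For $s=S$, we have directly $\mathbb E\|X_S\|^2\le k\nu_SKd^2/\sigma^2$, which also satisfies (A.5). Substituting (A.3) and (A.5) into (A.4) proves the claim. □

### A.3 HARD SCHEDULES AND THE LOWER BOUNDS

Let $\bar\nu_s$ be the expected number of visits of one candidate in stage $s$. A sum $n$ of independent Bernoulli variables satisfies $\mathbb Ee^n\le e^{(e-1)\mathbb En}$. Jensen's inequality therefore gives

$$\nu_s\le2\bar\nu_s+\ln N.\tag{A.6}$$

**Lemma A.3** (A schedule for $L$ windows). *With the parameters of Theorem 1, suppose $A\ge2$. There is a nested schedule, all of whose realizations lie in $\mathcal P(\delta,H,L)$, with $N/k\le2\Gamma$, $M\le2k$, and*

$$N\sum_s\frac{\nu_s}{N_s}\le C\frac{HR}A(1+H\ln^2A)+C\Gamma(1+\ln N).\tag{A.7}$$

*Proof. Choose the sizes.* Put

$$J=\lfloor\log_2A\rfloor,\qquad a=2^J,\qquad k=\lfloor N/a^L\rfloor,\qquad\delta'=4Hk/N.$$

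Then $a>A/2$ and $a^L\le\Gamma\le N$, so $N/(2a^L)\le k\le N/a^L$. This gives $N/k\le2\Gamma$ and $M\le N/\Gamma\le2k$. It also gives $\delta\le\delta'\le4H/a\le1$.

Let $y_0=N$ and $y_j=ka^{L-j}$ for $1\le j<L$. Let $z_0=y_{L-1}$ and $z_\ell=k2^{J-\ell}$ for $1\le\ell\le J$. The candidate sizes are $y_0,\dots,y_{L-1},z_1,\dots,z_J$. They satisfy

$$y_j\le y_{j-1}/a,\qquad y_{L-1}\ge ka,\qquad2z_\ell\le z_{\ell-1}\le4z_\ell.$$

In particular, $\sum_s1/N_s\le2/k$ and $\sum_j1/y_j\le2/(ka)$.

*Specify the probabilities.* Candidates have probability $\delta'$, except during the following bursts. In window $j<L$, they have probability one for the first

$$t_j=\lceil2HPy_j/N\rceil\le P$$

rounds. Immediately afterward, the candidate set shrinks to size $y_j$. In the last window, it shrinks to size $z_\ell$ when

$$u_\ell=\min\{P,\lceil12JHPz_\ell/N\rceil\}$$

rounds remain. The $u_\ell$ are nonincreasing and positive, so the last stage is nonempty.

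*Check the harmonic means.* Clients with probability one throughout a window contribute at most $1\le1/(2H)$ to the left side of (3.1). In window $j<L$, at most $y_j$ other clients remain. They contribute at most $y_jP/(Nt_j)\le1/(2H)$.

In the last window, at most $3z_\ell$ clients leave the candidate set at step $\ell$. If $u_\ell=P$, they have already been counted. Otherwise they contribute at most $3z_\ell P/(Nu_\ell)\le1/(4JH)$. The final $k$ candidates contribute $k/(N\delta')=1/(4H)$. Thus (3.1) holds in every window.

*Sum over stages.* The burst in window $j$ occurs while there are $y_{j-1}$ candidates. Each stage of size $y_j$ has at most $2P$ rounds at probability $\delta'$. For $\ell\ge1$, the stage of size $z_\ell$ has at most $u_\ell$ rounds. Hence

$$\begin{aligned}\sum_s\frac{\bar\nu_s}{N_s}&\le\sum_{j=1}^{L-1}\frac{t_j}{y_{j-1}}+2\delta'P\sum_{j=0}^{L-1}\frac1{y_j}+\delta'\sum_{\ell=1}^J\frac{u_\ell}{z_\ell}\\&\le\frac{HP}{Na}\big(2(L-1)+16+48HJ^2\big)+\frac2k.\end{aligned}$$

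The last term accounts for the ceilings. Combining this with (A.6), $R=LP$, and $N/k\le2\Gamma$ proves (A.7). □

**Proof of Theorem 1.** Let $D$ denote the parenthesis in (6.1). If $A\ge2$, Lemmas A.2 and A.3 give

$$\frac1{\mathbb E\|\nabla f(\hat x)\|^2}\le\frac{CNK}{\sigma^2}\left(\frac{HR}A(1+H\ln^2A)+\Gamma D\right).$$

By (6.1), $\Gamma D\le HR/\Gamma\le HR/A$. This proves (6.2) on average, and hence for some instance and schedule.

If $A<2$, use one stage with $k=N$ and all probabilities equal to $H$. Then $\nu_1\le2HR+\ln N$, and the right side of (A.1) is at most $CNKHR/\sigma^2$. This again gives (6.2). □

**Proof of Theorem 3(i).** Use two stages. In the first $t$ rounds everyone has probability one. Afterward, the $k$ remaining candidates have probability $\delta$. Then $\nu_1=t$ and $\nu_2\le k\delta R$, so $\sum_s\nu_s/N_s\le2t/N$. Using $M\ge1$ and the assumption on $\zeta$, Lemma A.2 gives

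$$\frac1{\mathbb E\|\nabla f(\hat x)\|^2}\le\frac{44NKt}{\sigma^2}\left(1+\frac Mk\right)+\frac5{\beta F}.$$

Taking reciprocals proves the claim. □

### A.4 BALANCED GRADIENT ESTIMATORS

**Lemma A.4** (Weight bounds). *Suppose the counts in $L'$ windows are $(h,\chi)$-regular. An estimator of the form (4.1) can be computed online with each of the following guarantees.*

*(a) With $N$ accumulators, $\mathcal E\le1/(L'h)$.*

*(b) With one accumulator and $L'\ge2\Lambda$, $\mathcal E\le144/(L'h)$.*

*(c) With $m\Lambda+1$ accumulators, where $1\le m\le N$, $\mathcal E\le(L'+4)A_m/h$ for $A_m=\min\{N/m,\chi\}^{1/L'}$.*

*Proof. (a) Average each client separately.* The arithmetic–harmonic mean inequality gives $1/\sum_jn_{ij}\le(L')^{-2}\sum_j1/n_{ij}$. Average over $i$ and use (4.3).

*(b) Close all balances.* Run Algorithm 1, and call $j-j'$ the age of balance $j'$ in window $j$. At age $\Lambda-1$, the client's visits can withdraw at least $(h/\chi)2^{\Lambda-1}/(Jh)\ge1/J$. Every balance therefore closes by window $J+\Lambda-1=L'$, and each client's weights sum to one.

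*Bound one window's weights.* Fix $i$ and $j$. A balance of age $a$ produces withdrawals of size at most $2^a/(Jh)$ and total at most $1/J$. Their Euclidean norm is at most $2^{a/2}/(J\sqrt h)$. Let $a_*$ be the largest age of a balance open at the start of the window, or zero if there is none. By the triangle inequality and $(1-2^{-1/2})^{-2}\le12$,

$$\sum_{r\text{ in window }j}(\alpha_i^r)^2\le\frac{12\cdot2^{a_*}}{J^2h}.$$

If $a_*\ge1$, that balance survived the preceding window, so $n_{i,j-1}2^{a_*-1}<h$. Thus $2^{a_*}\le1+2h/n_{i,j-1}$ for $j\ge2$, while $a_*=0$ for $j=1$. By (4.3), the client average of $2^{a_*}$ is at most three. Summing over windows and using $J\ge L'/2$ gives $\mathcal E\le36L'/(J^2h)\le144/(L'h)$.

*(c) Reduce the number of unfinished clients.* Give each client one balance of size one. In window $j<L'$, withdraw $A_m^j/h$ per visit, or the remaining balance if it is smaller, and use a common accumulator. A client still unfinished after window $j$ has $1/n_{ij}>A_m^j/h$. By (4.3), at most $N/A_m^j$ clients are unfinished. The sum of squared weights in window $j$ is consequently at most

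$$\frac{A_m^j}h\cdot\frac N{A_m^{j-1}}=\frac{NA_m}h.$$

If $\chi\le N/m$, apply the same rule in the last window. Its rate is $\chi/h$, which closes every balance. This gives $\mathcal E\le L'A_m/h$.

*Postpone the last choice.* Otherwise, at most $N/A_m^{L'-1}=mA_m$ clients are unfinished before the last window. Divide them into $m$ groups of size at most $\lceil A_m\rceil\le2A_m$. For each group $\mathcal B$ and each $\ell=0,\dots,\Lambda-1$, keep an accumulator and a separate copy of the remaining balances. This copy withdraws at rate $2^\ell/h$.

At the end, select for each group the smallest $\ell$ whose balances all closed, and add that accumulator to the common one. The largest $\ell$ always qualifies. If the selected $\ell$ is positive, some $i\in\mathcal B$ has $n_{iL'}2^{\ell-1}<h$. The group's sum of squared weights is therefore at most

$$|\mathcal B|\frac{2^\ell}h\le|\mathcal B|\left(\frac1h+2\sum_{i\in\mathcal B}\frac1{n_{iL'}}\right).$$

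Summing over groups gives at most $N/h+4A_mN/h\le5A_mN/h$. Add the first $L'-1$ windows and divide by $N$. □

**Fourth moments.** For independent centered vectors $\xi_j$,

$$\mathbb E\Big\|\sum_j\xi_j\Big\|^4\le\sum_j\mathbb E\|\xi_j\|^4+3\sum_{j\ne j'}\mathbb E\|\xi_j\|^2\,\mathbb E\|\xi_{j'}\|^2.$$

Under Assumption 4, any estimator (4.1) thus satisfies, conditionally on participation and $x$,

$$\mathbb E\|\hat g-\nabla f(x)\|^4\le3\left(\frac{\sigma^2\mathcal E}{NK}\right)^2.\tag{A.8}$$

### A.5 THE STRONGLY CONVEX UPPER BOUND

We use the principle of one-step estimation (van der Vaart, 1998): find a rough solution, estimate its gradient accurately, and correct it once. Write $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$ and $\kappa=\beta/\mu$.

**Proof of Theorem 2.** *Reserve two short phases.* Set

$$P_0=\lfloor\delta P/8\rfloor,\qquad T=\lceil2\kappa\ln R\rceil,\qquad P_1=\lfloor P_0/T\rfloor.$$

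Reserve the first and last $P_0$ rounds, and place $T$ blocks of $P_1$ rounds in each reserved phase. Choose $R_0$ so that $\delta P_1\ge8\ln(NR^3)$ for $R\ge R_0$. Removing the reserved rounds lowers a client's expected count in a window by at most $\delta P/4$. At least three quarters of that expected count remains.

By the Chernoff bound, a count falls below half its mean with probability at most $e^{-\text{mean}/8}$. Hence, with probability at least $1-R^{-2}$, this happens for no client in any block or shortened window. On that event, every client has at least $n_0=\lceil\delta P_1/2\rceil$ visits in every block, and the shortened windows are regular with

$$h=HP/3,\qquad\chi=\min\{N,H/\delta\}.$$

If either of these observable conditions fails, output zero. This adds at most $G^2/R^2$ to the error. We now condition on a participation path satisfying both.

*Analyze a reserved phase.* Let $\phi$ be $f$ plus a known linear function. In each block, estimate its gradient from the first $n_0$ visits of every client, and take a step of size $1/\beta$. By (A.8), the estimation error has $L^4$ norm at most $u=2\sigma/\sqrt{NKn_0}$. The exact gradient step contracts distances by $1-1/\kappa$. Unrolling the recursion and applying Minkowski's inequality gives

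$$\|\nabla\phi(x_T)\|_{L^4}\le\kappa\big(R^{-2}\|\nabla\phi(x_0)\|_{L^4}+u\big).\tag{A.9}$$

*Define the output.* In the first phase, apply this procedure to $f$ from zero, obtaining $y$. In the shortened windows, use Lemma A.4 to compute $\hat g=\nabla f(y)+e$. Let $V$ be the resulting variance bound in (4.2).

Put $\tau=R^{1/4}$. In the last phase, apply the procedure from $y$ to

$$\phi(x)=f(x)+(\tau-1)\langle\hat g,x\rangle,$$

obtaining $z$. Output $\hat x=y+(z-y)/\tau$. The last phase stores four vectors: $y$, $\hat g$, an iterate, and an accumulator. The middle phase stores $y$ and the accumulators of Lemma A.4.

*Bound the correction.* Let $\omega=\kappa(G/R^2+u)+2\sqrt V$. Equations (A.8) and (A.9) give $\|\nabla f(y)\|_{L^4}+\|e\|_{L^4}\le\omega$. Since $\nabla\phi(y)=\tau\nabla f(y)+(\tau-1)e$, we obtain, once $\kappa\tau\le R^2$,

$$\|\nabla\phi(y)\|_{L^4}\le\tau\omega,\qquad\|\nabla\phi(z)\|_{L^4}\le2\omega,\qquad\|z-y\|_{L^4}\le3\tau\omega/\mu.$$

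The last inequality uses strong convexity. The Lipschitz Hessian gives

$$\Big\|\nabla f(\hat x)-\Big(1-\frac1\tau\Big)\nabla f(y)-\frac1\tau\nabla f(z)\Big\|\le\frac\rho{2\tau}\|z-y\|^2.$$

The weighted average of $\nabla f(y)$ and $\nabla f(z)$ in this display equals $-(1-1/\tau)e+\nabla\phi(z)/\tau$. Therefore

$$\|\nabla f(\hat x)\|_{L^2}\le\sqrt V+\frac{2\omega}\tau+\frac{5\rho\tau\omega^2}{\mu^2}.\tag{A.10}$$

*Collect the terms.* We have $\omega^2=O(\ln R/R)$, with a coefficient polynomial in the parameters listed in the theorem. The last two terms of (A.10) are thus $O(R^{-3/4}\ln R)$, again with a polynomial coefficient. For a polynomial $R_0$, their squares and $G^2/R^2$ are at most $\sigma^2/(NKHR)$.

Parts (a) and (b) of Lemma A.4 give $V\le C\sigma^2/(NKHR)$, which proves the last sentence of the theorem. Part (c) gives $V\le15L^2A_m\sigma^2/(NKHR)$, with $A_m=\min\{N/m,H/\delta\}^{1/L}$. Use (b) when $L\ge2\Lambda$ and (c) otherwise to obtain (6.3). □

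**Proof of Corollary 1.** Take $m=\lfloor M/((\Lambda+4)w)\rfloor\ge1$. Then $(m\Lambda+4)w\le M$ and $A_m\le2(\Lambda+4)wA$. Compare (6.2) with (6.3). □

### A.6 THE NON-CONVEX UPPER BOUNDS

We use the standard SGD estimate (Ghadimi and Lan, 2013) in the following form.

**Lemma A.5** (Stochastic descent). *Let $\phi$ be a possibly random $4\beta$-smooth function, fixed before the run, with $\mathbb E[\phi(0)-\inf\phi]\le2F$. Run $T$ steps of SGD from zero, using conditionally unbiased gradients of variance at most $v$ and step size $\eta=\min\{1/(4\beta),\sqrt{F/(\beta vT)}\}$. A uniformly chosen iterate $\hat x\in\{x_0,\dots,x_{T-1}\}$ satisfies*

$$\mathbb E\|\nabla\phi(\hat x)\|^2\le\frac{32\beta F}T+8\sqrt{\frac{\beta Fv}T},\qquad\mathbb E[\phi(\hat x)-\phi(0)]\le2F.$$

*Proof.* Smoothness gives

$$\mathbb E\phi(x_{j+1})\le\mathbb E\phi(x_j)-\frac\eta2\mathbb E\|\nabla\phi(x_j)\|^2+2\beta\eta^2v.$$

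The noise terms sum to at most $2F$, proving the second claim. Telescoping bounds the average squared gradient by $8F/(\eta T)$, proving the first. □

The random index is drawn in advance and the iteration stops there, so the output needs no extra vector.

**Proof of Theorem 4.** Take $h=HP/3$, $\chi=N$, and $T=\lfloor L/(2\Lambda)\rfloor$. If $T=0$, output zero. Its error $2\beta F\le4\beta F\Lambda/L$ satisfies (6.5).

Otherwise, run SGD and compute each gradient by Algorithm 1 over $2\Lambda$ windows. Only the iterate and one accumulator are stored. If any window is irregular, output zero, at a cost of at most $2\beta F/R$.

Conditional on a regular participation path, Lemma A.4(b) gives unbiased gradients with variance at most $v=72\sigma^2/(NK\Lambda h)$. Apply Lemma A.5 with $\phi=f$ and use $T\Lambda\ge L/4$. This proves (6.5).

Finally, suppose $\delta P\ge8\ln(NR^2)$ and the schedule lies in $\mathcal P(\delta,H,L)$. The Chernoff and union bounds give $n_{ij}\ge P\bar p_{ij}/2$ for all $i,j$ with probability at least $1-1/R$. Together with (3.1), this implies the participation condition. □

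**Proof of Theorem 3(ii).** *Recover the missing gradient.* Divide the clients into $m$ groups of size at most $2N/m$. During the first $t$ rounds, query at zero. For each group, accumulate the sum of its members' average gradients.

If fewer than $k$ clients are absent in round $t+1$, output zero. This has probability at most $k\delta\le k/N$ and costs at most $2\beta Fk/N$. Otherwise the absent clients are exactly the dropout set $Q$. We condition on this event.

Let $U$ be the union of the groups that meet $Q$, so $|U|\le\min\{N,2kN/m\}$. Add the accumulators of these groups and discard the others. During rounds $t+1,\dots,2t$, subtract fresh average gradients at zero for the clients of $U\setminus Q$. Dividing by $N$ gives an estimate $g_Q=\nabla f_Q(0)+e$, where $f_Q=N^{-1}\sum_{i\in Q}f_i$ and

$$\mathbb E\|e\|^2\le\frac{2|U|\sigma^2}{N^2Kt}\le V:=\frac{4\sigma^2}{NKt}\min\left\{1,\frac km\right\}.$$

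*Freeze a model of the missing clients.* We replace $f_Q$ by a quadratic model, as in incremental majorization-minimization (Mairal, 2015). Put $\lambda=k/N+V/(\beta F)$. If $\lambda>1$, the output zero already satisfies the claim. Otherwise define

$$\phi(x)=f(x)-f_Q(x)+f_Q(0)+\langle g_Q,x\rangle+\frac{3\lambda\beta}2\|x\|^2.$$

This function is $4\beta$-smooth, and $\phi(0)=f(0)$. Since $f_Q$ is $\lambda\beta$-smooth, Young's inequality gives

$$\phi(x)-f(x)\ge\langle e,x\rangle+\lambda\beta\|x\|^2\ge\frac{\lambda\beta}2\|x\|^2-\frac{\|e\|^2}{2\lambda\beta}.\tag{A.11}$$

The last fraction has expectation at most $F/2$, so $\mathbb E[\phi(0)-\inf\phi]\le2F$. In each round, the clients outside $Q$ supply an unbiased gradient of $\phi$ with variance at most $\sigma^2/(NK)$. Apply Lemma A.5 for $T=R-2t\ge R/2$ rounds, storing only $g_Q$ and the iterate.

*Return to the true objective.* By (A.11) and the second conclusion of Lemma A.5, $\lambda\beta\,\mathbb E\|\hat x\|^2\le7F$. Moreover, $\|\nabla f(x)-\nabla\phi(x)\|\le\|e\|+4\lambda\beta\|x\|$. Thus

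$$\mathbb E\|\nabla f(\hat x)\|^2\le3\,\mathbb E\|\nabla\phi(\hat x)\|^2+3V+336\lambda\beta F.$$

Substitute the first conclusion of Lemma A.5 and $\lambda\beta F=k\beta F/N+V$. □

**Proof of Corollary 2.** We have $\varepsilon_R=\beta F\sqrt{t_0/R}$. Both $t_0$ and $N\sqrt{t_0/R}$ are at least one, so rounding up at most doubles them. Hence $t\le R/4$, $k<N$, and

$$\frac{\beta F}2\le\frac{\sigma^2}{NKt}\le\beta F,\qquad\varepsilon_R\le\frac kN\beta F\le2\varepsilon_R,\qquad\frac{\beta F}R\le\varepsilon_R\le\beta F.$$

Theorem 3(i) gives the stated lower bound. Part (ii) gives $C\min\{\beta F,(N/m)\varepsilon_R\}$. Take $m=N$ for the first claim and $m=\lfloor M/w\rfloor-1\ge M/(3w)$ for tightness. □

### A.7 FINITE PRECISION

It remains to place the algorithms in the model of Definition 1. Here "polynomial" refers to the problem parameters, including $d,R,\zeta$, and the reciprocals of the positive ones. Each algorithm performs at most a polynomial number $n_{\rm op}$ of updates to stored vectors.

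**Rounding.** After each update, round every coordinate randomly and without bias to a grid of spacing $\Delta$. The error has conditional mean zero and norm at most $\Delta\sqrt d$. An accumulator therefore acquires a centered error of norm at most $n_{\rm op}\Delta\sqrt d$. Rounding an iterate after a step of size $\eta$ amounts to centered gradient noise of norm at most $\Delta\sqrt d/\eta$.

For an inverse-polynomial $\Delta$, all the second- and fourth-moment bounds above remain valid with $\sigma$ replaced by $2\sigma$, and the estimates remain unbiased. We tune the algorithms for this larger noise level, which changes only numerical constants.

**Overflow.** On every participation path used in the proofs, each stored vector has $L^2$ norm at most a polynomial $B_0$. For iterates, this follows from the contraction behind (A.9), or by summing the steps in Lemma A.5. For accumulators, it then follows from $\|\nabla f_i(x)\|\le G+\zeta+\beta\|x\|$. On all other paths, the output is zero regardless of the stored values.

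Stop and output zero if an update would produce a vector of norm greater than $B_0R\sqrt{n_{\rm op}}$. Markov's inequality and a union bound show that this has probability at most $R^{-2}$. It adds at most $G^2/R^2$ to the error, which each upper bound absorbs.

Every stored coordinate now takes polynomially many values. A logarithmic word length $w$ therefore suffices, including one bit to record stopping. All balances, groups, and counters are functions of the participation history. □
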